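# PERIODIC SMOOTHING SPLINES FROM ONE COEFFICIENT IDENTITY

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Cogburn and Davis that the periodic continuous smoothing spline is a convolution with an explicit kernel and is the limit of smoothing splines on equally spaced lattices. The roughness penalty may come from any real differential operator of positive order with constant coefficients. The convolution formula holds for square integrable data. The limit is uniform for continuous data and a fixed smoothing parameter. Both follow from one linear identity among Fourier coefficients, which also gives sharper error bounds for the kernels and, for data with suitably summable coefficients, the order of the bias.

*Key words and phrases.* Periodic splines, equivalent kernel, aliasing, saturation.

**1. Introduction.** A periodic function may be smoothed from its values on a lattice or from its values everywhere. Cogburn and Davis [3] showed that the spline for the second problem is a convolution (their Theorem 2) and is the limit of the splines for the first (their Theorem 1 and Lemma 3, with the proof of Theorem 2). These two assertions form their main result, and they are proved here as Theorems 1 and 2.

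The argument in [3] constructs the lattice spline in a reproducing kernel space, using a lemma of Kimeldorf and Wahba [4], and then finds its coefficients by a second minimization. It reaches the continuous spline by a limit in the criterion, a separate treatment of first order operators, and a density argument. Among later treatments, Badoual, Fageot and Unser [1] solve the problem with finitely many observations by a representer theorem and a block linear system. Schwarz and Krivobokova [8] compute the kernels for derivative penalties from a basis of exponential splines.

Here both splines are written down by one formula and verified by one calculation. The calculation rests on identity (5) below, and rearranging that identity gives the difference between the two kernels. No representer theorem, spline basis, matrix inversion or limit of minimization problems is needed. Only elementary facts about Fourier series are assumed.

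Several ingredients are old. Fourier representations of smoothing splines occur in [3], Wahba [10], Rice and Rosenblatt [7] and, on the line, Unser and Blu [9]. Verifying a minimum by its normal equations is the usual method of least squares. Comparisons of splines with their equivalent kernels are made by Messer [5] and, through Green's functions, by Nychka [6]. The continuous problem alone can also be solved in a few lines by Parseval's formula and termwise minimization; see Basu and Sengupta [2] for the second derivative penalty. We claim no saving over that familiar argument for that one assertion. The simplification is in the theorem as a whole, since a calculation of about the same length now settles the lattice problem too and leads directly to the limit.

We write $\|f\|=\sup|f|$ and $\|f\|_2^2=(2\pi)^{-1}\int_{-\pi}^{\pi}|f|^2$. The letter $C$ stands for constants depending only on the differential operator.

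**2. Lattice and continuous smoothing splines.** Put $e_k(x)=e^{ikx}$, and let $\mathscr P$ denote the real functions of period $2\pi$. For an integer $\nu\ge1$, let $\mathscr P_\nu$ consist of the $g=\sum g_ke_k$ in $\mathscr P$ with $\sum k^{2\nu}|g_k|^2<\infty$. Such a series converges absolutely and uniformly, by the Cauchy–Schwarz inequality, and it can be differentiated termwise $\nu$ times in $L_2$.

Fix a real monic polynomial $p$ of degree $\nu$, and set $L=p(d/dx)$ and $Q(k)=|p(ik)|^2$. Then $Q$ is even, with leading term $k^{2\nu}$. Let $n_0$ be its largest integer zero, or $0$ if it has none. Thus

$$\frac1{Q(k)}\le \frac{C}{k^{2\nu}}\qquad(|k|>n_0).\tag{1}$$

To treat both problems at once, let $n$ be a positive integer or $\infty$, and define the means

$$M_n[f]=\frac1{2n}\sum_{j=-n+1}^{n}f\Big(\frac{j\pi}{n}\Big),\qquad M_\infty[f]=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)\,dx .$$

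Given $\lambda>0$, a *smoothing spline* to $h$ is a minimizer, over $g\in\mathscr P_\nu$, of

$$\Delta_n(g,h)=2M_n[(g-h)^2]+2\lambda^{-2\nu}M_\infty[(Lg)^2].\tag{2}$$

This is the lattice criterion of [3] when $n<\infty$, and the continuous criterion when $n=\infty$.

Call two integers *aliases*, written $l\sim k$, if they are congruent modulo $2n$. For $n=\infty$ this is to mean $l=k$. In either case

$$M_n[e_le_{-k}]=\begin{cases}1,& l\sim k,\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

Put $w_k=Q(k)/\lambda^{2\nu}$ and $b_k=1/(1+w_k)$. On an alias class containing no zero of $Q$, define

$$c_k=\frac{1/w_k}{1+\sum_{l\sim k}1/w_l}.\tag{4}$$

On a class containing $z\ge1$ zeros, let $c_k=1/z$ at the zeros and $c_k=0$ elsewhere. Write $\sigma_k=\sum_{l\sim k}c_l$ for the total over the class. Both definitions give at once

$$w_kc_k+\sigma_k=1.\tag{5}$$

Since $0\le c_k\le\sigma_k$, it follows that $(1+w_k)c_k\le1\le(1+w_k)\sigma_k$. Hence

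$$0\le c_k\le b_k\le\sigma_k\le1,\tag{6}$$

which includes inequalities (14) and (15) of [3]. In particular $c_k=O(k^{-2\nu})$, and $c_k=b_k$ when $n=\infty$. Also $c_{-k}=c_k$, so $K_n=\sum c_ke_k$ is real and continuous. Define

$$S_nh(x)=M_n[h\,K_n(x-\cdot)]=\sum_k c_k\tilde h_ke_k(x),\qquad \tilde h_k=M_n[he_{-k}].\tag{7}$$

THEOREM 1. *Let $\lambda>0$, $1\le n\le\infty$ and $h\in\mathscr P$, with $h\in L_2(-\pi,\pi)$ if $n=\infty$. Then $S_nh$ minimizes $\Delta_n(\cdot,h)$ over $\mathscr P_\nu$, and it is the only minimizer if $n>n_0$. In particular, the continuous smoothing spline to $h$ is unique and equals*

$$\int_{-\pi}^{\pi}h(y)s_\lambda(x-y)\,dy,\qquad s_\lambda(x)=\frac1{2\pi}\sum_k\frac{\lambda^{2\nu}}{\lambda^{2\nu}+Q(k)}\,e^{ikx}.$$

PROOF. Let $u=S_nh$. The $\tilde h_k$ are bounded, so $u\in\mathscr P_\nu$. Introduce the bilinear form

$$B(f,g)=M_n[fg]+\lambda^{-2\nu}M_\infty[Lf\,Lg].$$

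Since $\tilde h_k$ is constant on alias classes, (3) and (5) give

$$B(u,e_{-k})=(\sigma_k+w_kc_k)\tilde h_k=M_n[he_{-k}].$$

Summing over the Fourier series of any $v\in\mathscr P_\nu$, we get $B(u,v)=M_n[hv]$. The cross terms therefore cancel when the squares in (2) are expanded, and

$$\Delta_n(u+v,h)=\Delta_n(u,h)+2B(v,v)\ge\Delta_n(u,h).$$

Equality requires $Lv=0$ and $M_n[v^2]=0$. The first condition gives $v=\sum_{|k|\le n_0}v_ke_k$. If $n>n_0$, no two of these frequencies are aliases, so the second gives $\sum|v_k|^2=0$. ∎

For finite $n$, the spline (7) to the indicator of $2\pi\mathbb Z$ is $K_n/2n$. This is the lattice impulse spline $s_{n,\lambda}$ of [3], so in the notation of that paper

$$K_\infty-K_n=2(\pi s_\lambda-ns_{n,\lambda}).$$

Formula (7) takes the place of the matrix formula (8) of [3]. The latter needs an additional term when $Q$ has integer zeros: for $L=d/dx$ it always has mean zero, whereas the spline to a constant is that constant.

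**3. Convergence of the lattice splines.** In this section $n_0<n<\infty$ and $\rho_k=\max(n,|k|)$. Each alias class $A$ has the form $\{j+2nl:l\in\mathbb Z\}$ with $|j|\le n$, and $|j+2nl|\ge n|l|$. Therefore

$$\sum_{k\in A}\rho_k^{-\alpha}\le n^{-\alpha}\Big(1+2\sum_{l\ge1}l^{-2}\Big)\le5n^{-\alpha}\qquad(\alpha\ge2).\tag{8}$$

LEMMA 1. *For $n_0<n<\infty$, $\lambda>0$ and every integer $k$,*

$$0\le b_k-c_k\le C\lambda^{2\nu}\sigma_k\,\rho_k^{-2\nu}.$$

PROOF. Identity (5) can be rewritten as

$$b_k-c_k=b_k(\sigma_k-c_k).\tag{9}$$

By (6), both factors on the right lie between $0$ and $\sigma_k$. It suffices to bound one of them by $C\lambda^{2\nu}\rho_k^{-2\nu}$. If $|k|\ge n$, then (1) does this for $b_k$. If $|k|<n$, every other alias $l$ of $k$ has $|l|>n$, and (6), (1) and (8) give

$$\sigma_k-c_k\le\sum_{l\sim k,\ l\ne k}b_l\le C\lambda^{2\nu}n^{-2\nu}.\qquad∎$$

THEOREM 2. *Let $n_0<n<\infty$, $\lambda>0$ and $T=\min(n,1+\lambda)$. Then*

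$$\|K_\infty^{(m)}-K_n^{(m)}\|\le C\,T\,\frac{\lambda^{2\nu}}{n^{2\nu-m}}\qquad(0\le m\le2\nu-2),\tag{10}$$

$$\|K_\infty^{(2\nu-1)}-K_n^{(2\nu-1)}\|_2\le C\,T^{1/2}\,\frac{\lambda^{2\nu}}{n}.\tag{11}$$

*If $\lambda$ is fixed and $h\in\mathscr P$ is continuous, then $S_nh\to S_\infty h$ uniformly as $n\to\infty$, together with the derivatives of order at most $2\nu-2$.*

PROOF. Let $\sigma_A$ be the value of $\sigma_k$ on the class $A$. There are $2n$ classes, so $\sum_A\sigma_A\le2n$. Splitting the sum at $N=n_0+\lceil\lambda\rceil$ and using (1), we also have

$$\sum_A\sigma_A=\sum_kc_k\le\sum_kb_k\le 2N+1+C\lambda^{2\nu}N^{1-2\nu}\le C(1+\lambda).$$

Thus $\sum_A\sigma_A^2\le\sum_A\sigma_A\le CT$. Now apply Lemma 1 and sum over each class by (8):

$$\sum_k|k|^m(b_k-c_k)\le C\lambda^{2\nu}\sum_A\sigma_A\sum_{k\in A}\rho_k^{m-2\nu}\le CT\lambda^{2\nu}n^{m-2\nu},$$

$$\sum_kk^{4\nu-2}(b_k-c_k)^2\le C\lambda^{4\nu}\sum_A\sigma_A^2\sum_{k\in A}\rho_k^{-2}\le CT\lambda^{4\nu}n^{-2}.$$

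The first line proves (10). The second proves (11), by Parseval's formula.

For the last assertion, write

$$(S_nh-S_\infty h)^{(m)}(x)=M_n\big[h\,(K_n-K_\infty)^{(m)}(x-\cdot)\big]+(M_n-M_\infty)\big[h\,K_\infty^{(m)}(x-\cdot)\big].$$

The first term tends to zero uniformly by (10). The second is the error of a Riemann sum. It tends to zero uniformly in $x$ because $h(y)K_\infty^{(m)}(x-y)$ is uniformly continuous in $(x,y)$. ∎

This completes the proof of the main result. We add three remarks on its strength.

First, with $T\le n$, (10) gives the bound $O(\lambda^{2\nu}/n^{2\nu-m-1})$, uniform in $\lambda$, of Lemma 3 of [3]. With $T\le1+\lambda$ it gains a factor $(1+\lambda)/n$.

Second, that lemma also asserts convergence of the derivatives of order $2\nu-1$ in $L_2$, and hence in $L_1$, when $\lambda=O(n^{1/(4\nu)})$. By (11) this holds in the larger range $\lambda=o(n^{2/(4\nu+1)})$.

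Third, for fixed $\lambda$ the powers of $n$ in (10) and (11) are exact. Indeed (9) gives $b_{2n}-c_{2n}\ge b_{2n}c_0$, and $c_0\to b_0>0$ by Lemma 1. The coefficient of $e_{2n}$ in $K_\infty^{(m)}-K_n^{(m)}$ therefore has modulus at least a positive multiple of $n^{m-2\nu}$ for large $n$, and this modulus is a lower bound for either norm.

**4. Saturation.** Identity (5) also yields the bounds on the bias found in Theorem 5 and Corollary 1 of [3].

THEOREM 3. *Let $n_0<n\le\infty$, $\lambda>0$ and $0<r\le2\nu$. If $h=\sum a_ke_k\in\mathscr P$ and $\sum(1+|k|)^r|a_k|<\infty$, then*

$$\|h-S_nh\|\le\frac{C}{\min(\lambda,n)^{r}}\sum_k(1+|k|)^r|a_k|.$$

*Also $\|h-S_\infty h\|\le\lambda^{-2\nu}\sum_k Q(k)|a_k|$.*

PROOF. The series for $h$ converges uniformly, so $S_n$ may be applied termwise. By (3) and (7), $S_ne_k=\sum_{l\sim k}c_le_l$. For $n=\infty$ this gives $\|e_k-S_\infty e_k\|=1-b_k\le w_k$, and the second assertion follows. In general,

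$$\|e_k-S_ne_k\|\le(1-c_k)+(\sigma_k-c_k)\le2(1-c_k).$$

It remains to show that $1-c_k\le Ct^r$, where $t=(1+|k|)/\min(\lambda,n)$. This is clear if $t\ge1$. If $t<1$, then $|k|<n$, and any other alias $l$ of $k$ has $|l|>n$. By (5), $w_lc_l=w_kc_k$, so $c_l\le Q(k)/Q(l)$. Hence, by (5), (1) and (8),

$$1-c_k=w_kc_k+\sum_{l\sim k,\ l\ne k}c_l\le Q(k)\big(\lambda^{-2\nu}+Cn^{-2\nu}\big)\le Ct^{2\nu}\le Ct^r .$$

When $n=\infty$, the sum and the term in $n$ are absent. ∎

The bias is thus $O(\lambda^{-r})$ for the continuous spline, and for the lattice spline when $\lambda=O(n)$. The dependence on $n$ cannot be removed, since $h(x)=\sin nx$ vanishes on the lattice and has $S_nh=0$ for every $\lambda$. The lattice bound in Theorem 5 of [3] should accordingly be read with the term $n^{-2\nu}$ that appears in its proof.
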